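# A short proof of the limit theorems behind the asymmetry tests for bifurcating autoregressive processes with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Saporta, Gégout-Petit and Marsalle proved that the empirical reproduction probabilities of a two-type cell lineage are asymptotically normal given non-extinction. We give a short proof that uses no central limit theorem for martingales or random sums. The normalized error satisfies a contracting recursion from one generation to the next, and a one-line inequality between characteristic functions identifies its limit. The same argument covers the autoregressive process carried by the lineage, with moments of order four instead of eight. We obtain self-contained proofs for all three asymmetry tests of these authors.

## 1. Introduction

A bifurcating autoregressive process (BAR) describes how a quantitative trait is passed on when cells divide. The model goes back to Cowan and Staudte (1986). Number the ancestor $1$, and give cell $k$ an *even* daughter $2k$ and an *odd* daughter $2k+1$. In the asymmetric model (Guyon, 2007; Bercu et al., 2009), the traits satisfy
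$$
X_{2k}=a+bX_k+\varepsilon_{2k},\qquad X_{2k+1}=c+dX_k+\varepsilon_{2k+1},\qquad k\ge1. \tag{1}
$$
To allow for missing data, de Saporta et al. (2011) let the observed cells form a two-type Galton–Watson (GW) tree. In de Saporta et al. (2012), cited below as [SGM], they construct three Wald tests of symmetry between the two types. The central result proved there, Theorem 3.2, is the asymptotic normality of the empirical reproduction probabilities. The analogue for $(a,b,c,d)$ is quoted from the 2011 paper.

The proof in [SGM] enumerates the cells and invokes a central limit theorem for martingale arrays (Duflo, 1997). This approach to branching processes was developed by Asmussen and Keiding (1978). Another route, taken by Dion (1974) for a single type, invokes a central limit theorem for a random number of summands. In both cases the general theorem must cope with a normalization that stays random in the limit, and with conditioning on survival, which changes the reproduction laws.

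We need neither theorem. Since the tree grows geometrically, the normalized error at generation $n$ is asymptotically a fixed fraction $r<1$ of the previous one, plus a conditionally Gaussian term. The asymptotic distance $h$ between its characteristic function and the Gaussian one therefore satisfies $h(u)\le h(ru)$, and tightness forces $h=0$. Given the classical growth rate of the tree, on which the earlier proofs also rely, the whole argument is Lemma 3.1 and a Taylor expansion.

The statement of Lemma 3.1(ii) is not new. It is a Gaussian case of Theorem 8.2 of Häusler and Luschgy (2015), extended to vectors by Barczy and Pap (2020), and these are the closest works in method. They prove a stronger mode of convergence by treating a block of last increments jointly and letting its length grow. Our one-step argument avoids the blocks, the density process and the theory of stable convergence. Asymptotic independence of the fluctuations of successive generations appears in Delmas and Marsalle (2010). Identifying a limit as a fixed point is in the spirit of the contraction method, see e.g. Knape and Neininger (2014).

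Section 2 fixes the notation. Section 3 proves the main theorem and derives the test for the GW process. Section 4, which is not needed for the main theorem, does the same for the BAR process. No result of [SGM] or of the 2011 paper is used.

## 2. Notation

Let $\mathbb G_n=\{2^n,\dots,2^{n+1}-1\}$ be generation $n$, and $\mathbb T_n=\mathbb G_0\cup\dots\cup\mathbb G_n$. The type $\tau(k)\in\{0,1\}$ of a cell is its parity. We write $\delta_k=1$ if $k$ is observed and $\delta_k=0$ otherwise. The observed parts of $\mathbb G_n$ and $\mathbb T_n$ are $\mathbb G_n^*$ and $\mathbb T_n^*$. Let $Z_n^i$ count the cells of type $i$ in $\mathbb G_n^*$, and put
$$
\mathbf Z_n=(Z_n^0,Z_n^1),\qquad N_n=|\mathbb T_n^*|,\qquad N_n^i=\sum_{\ell=1}^nZ_\ell^i,\qquad \mathcal O_n=\sigma(\delta_k,\ k\in\mathbb T_n).
$$
The events $A_n=\{\mathbb G_n^*\neq\emptyset\}$ decrease to the non-extinction event $\overline{\mathcal E}$. The symbol $\xrightarrow{\mathcal L}$ always means convergence in law under $\mathbb P_{\overline{\mathcal E}}=\mathbb P(\,\cdot\mid\overline{\mathcal E})$, while $\mathbb E$ always refers to $\mathbb P$.

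## 3. Asymmetry in the genealogy

### 3.1. Model and assumptions

The ancestor is observed, and the daughters of a missing cell are missing. Given $\mathcal O_n$, the pairs $(\delta_{2k},\delta_{2k+1})$, $k\in\mathbb G_n^*$, are independent, with laws $p^{(\tau(k))}$ on $\{0,1\}^2$. Let $p_{ij}$ be the probability that an observed cell of type $i$ has its daughter of type $j$ observed, and let $\mathbf P=(p_{ij})$. The only assumption is that of [SGM].

**(AO)** The entries of $\mathbf P$ are positive and its Perron eigenvalue $\pi$ exceeds $1$.

Let $\mathbf z=(z^0,z^1)$ and $\mathbf y$ be positive left and right eigenvectors for $\pi$, with $z^0+z^1=\mathbf z\mathbf y=1$. The classical growth theorem (see Harris, 1963) says that $\mathbb P(\overline{\mathcal E})>0$ and
$$
\mathbb E|\mathbb G_n^*|=O(\pi^n),\qquad \pi^{-n}\mathbf Z_n\to W\mathbf z\ \text{ a.s.},\qquad W>0\ \text{ a.s. on }\overline{\mathcal E}. \tag{2}
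$$

For completeness we recall the standard argument. By Perron's theorem $(\mathbf P/\pi)^n\to\mathbf y\mathbf z$, so $\mathbb E\mathbf Z_n=\mathbf Z_0\mathbf P^n=O(\pi^n)$. Put $\eta_0=\mathbf Z_0$ and $\eta_n=\mathbf Z_n-\mathbf Z_{n-1}\mathbf P$. Given $\mathcal O_{n-1}$, the latter is a sum of $|\mathbb G_{n-1}^*|$ independent, bounded, centred vectors. Hence $\mathbb E\|\eta_n\|=O(\pi^{n/2})$, and $\sum\pi^{-n}\|\eta_n\|$ is integrable. By dominated convergence,
$$
\pi^{-n}\mathbf Z_n=\sum_{\ell\le n}\pi^{-\ell}\eta_\ell(\mathbf P/\pi)^{n-\ell}\to W\mathbf z,\qquad W=\sum_{\ell\ge0}\pi^{-\ell}\eta_\ell\,\mathbf y .
$$
As $\mathbb EW=\mathbf Z_0\mathbf y>0$, there is $\alpha>0$ such that $\mathbb P(W>0)\ge\alpha$ for an ancestor of either type. Looking at the descendants of one cell gives $\mathbb P(W>0\mid\mathcal O_n)\ge\alpha$ on $A_n$, and Lévy's zero–one law completes the proof of (2).

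Set $r=\pi^{-1/2}<1$. Summing (2) over generations shows that, a.s. on $\overline{\mathcal E}$,
$$
\frac{N_n}{\pi^n}\to\frac{W}{1-r^2}>0,\qquad \frac{N_{n-1}}{N_n}\to r^2,\qquad \frac{Z_n^i}{N_n}\to(1-r^2)z^i,\qquad \frac{N_n^i}{N_n}\to z^i. \tag{3}
$$

### 3.2. Asymmetry test

Both central limit theorems of this paper come from the following lemma.

**Lemma 3.1.** *Assume (AO), and let $(\mathcal H_n)$ be a filtration with $\mathcal O_n\subset\mathcal H_n$. For $n\ge0$, let $D_n$ be a real $\mathcal H_{n+1}$-measurable variable with $\mathbb ED_n^2\le C\pi^n$ and $\mathbb E[D_n\mid\mathcal H_n]=0$. Put $M_n=D_0+\dots+D_n$.*

*(i) One has $M_n/N_n\to0$ a.s. on $\overline{\mathcal E}$.*

*(ii) Suppose that, for some $v\ge0$ and every real $u$,*
$$
\mathbb E\big[e^{\mathrm iuD_n/\sqrt{N_n}}\,\big|\,\mathcal H_n\big]\to\psi(u):=e^{-(1-r^2)vu^2/2}\quad\text{a.s. on }\overline{\mathcal E}. \tag{4}
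$$
*Then $M_n/\sqrt{N_n}\xrightarrow{\mathcal L}\mathcal N(0,v)$.*

**Proof.** The $D_n$ are orthogonal, so $\mathbb EM_n^2=O(\pi^n)$. Thus $\sum\pi^{-2n}M_n^2<\infty$ a.s., which gives (i) by (3). The same bound and (3) show that $U_n=M_n/\sqrt{N_n}$ is tight under $\mathbb P_{\overline{\mathcal E}}$. Consequently
$$
U_n-\Big(rU_{n-1}+\frac{D_n}{\sqrt{N_n}}\Big)=\Big(\sqrt{\frac{N_{n-1}}{N_n}}-r\Big)U_{n-1}\to0\quad\text{in }\mathbb P_{\overline{\mathcal E}}\text{-probability}.
$$

Let $f_n$ be the characteristic function of $U_n$ under $\mathbb P_{\overline{\mathcal E}}$. In the expectation of a variable bounded by $1$, exchanging $\mathbb 1_{\overline{\mathcal E}}$ and $\mathbb 1_{A_n}$ costs at most $\mathbb P(A_n\setminus\overline{\mathcal E})=o(1)$. Since $A_n$ and $U_{n-1}$ are $\mathcal H_n$-measurable, (4) and bounded convergence give
$$
\begin{aligned}
\mathbb P(\overline{\mathcal E})f_n(u)&=\mathbb E\Big[\mathbb 1_{A_n}\,e^{\mathrm iruU_{n-1}}\;\mathbb E\big[e^{\mathrm iuD_n/\sqrt{N_n}}\,\big|\,\mathcal H_n\big]\Big]+o(1)\\
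&=\mathbb P(\overline{\mathcal E})\,f_{n-1}(ru)\,\psi(u)+o(1).
\end{aligned}
$$
The function $f(u)=e^{-vu^2/2}$ satisfies $f(u)=f(ru)\psi(u)$ exactly. Subtracting, we find that $h(u)=\limsup_n|f_n(u)-f(u)|$ obeys
$$
h(u)\le h(ru)\le h(r^2u)\le\cdots
$$
By tightness, $\sup_n|f_n(s)-1|\to0$ as $s\to0$, so $h(s)\to0$ as $s\to0$. Hence $h=0$, and Lévy's continuity theorem gives (ii). $\square$

Order the four patterns as $(0,0),(1,0),(0,1),(1,1)$, and view $p^{(i)}$ as a column vector $\mathbf p^{(i)}\in\mathbb R^4$. Let $\mathbf e_k\in\{0,1\}^4$ indicate the pattern $(\delta_{2k},\delta_{2k+1})$. For an observed cell of type $i$, it has mean $\mathbf p^{(i)}$ and covariance
$$
\mathbf V^i=\operatorname{diag}(\mathbf p^{(i)})-\mathbf p^{(i)}(\mathbf p^{(i)})^t .
$$
The estimator $\widehat{\mathbf p}_n^{(i)}$ of [SGM] is the average of $\mathbf e_k$ over the $N_{n-1}^i$ cells of type $i$ in $\mathbb T_{n-1}^*\setminus\{1\}$, and is zero if there are none. Stacking the two types gives $\mathbf p$ and $\widehat{\mathbf p}_n$ in $\mathbb R^8$. The main theorem (Lemma 3.1 and Theorem 3.2 of [SGM]) reads as follows.

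**Theorem 3.2.** *Under (AO), $\widehat{\mathbf p}_n\to\mathbf p$ a.s. on $\overline{\mathcal E}$, and*
$$
\sqrt{|\mathbb T_{n-1}^*|}\,(\widehat{\mathbf p}_n-\mathbf p)\xrightarrow{\mathcal L}\mathcal N(0,\mathbf V),\qquad \mathbf V=\begin{pmatrix}\mathbf V^0/z^0&0\\0&\mathbf V^1/z^1\end{pmatrix}.
$$

**Proof.** Fix $\lambda_0,\lambda_1\in\mathbb R^4$. Take $\mathcal H_n=\mathcal O_n$, $D_0=0$ and, for $n\ge1$,
$$
D_n=\sum_{k\in\mathbb G_n^*}\lambda_{\tau(k)}^t\big(\mathbf e_k-\mathbf p^{(\tau(k))}\big),\qquad\text{so that}\qquad M_n=\sum_{i=0}^1N_n^i\,\lambda_i^t\big(\widehat{\mathbf p}^{(i)}_{n+1}-\mathbf p^{(i)}\big).
$$
Given $\mathcal O_n$, the terms of $D_n$ are independent and centred. The $Z_n^i$ terms of type $i$ share a fixed law, with variance $v_i=\lambda_i^t\mathbf V^i\lambda_i$ and characteristic function $\varphi_i(s)=1-v_is^2/2+o(s^2)$. So $\mathbb ED_n^2=O(\pi^n)$ and, by (3), a.s. on $\overline{\mathcal E}$,
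$$
\mathbb E\big[e^{\mathrm iuD_n/\sqrt{N_n}}\,\big|\,\mathcal O_n\big]=\prod_{i=0}^1\varphi_i\Big(\frac u{\sqrt{N_n}}\Big)^{Z_n^i}\to e^{-(1-r^2)(z^0v_0+z^1v_1)u^2/2}.
$$
Lemma 3.1 gives $M_n/N_n\to0$ a.s. on $\overline{\mathcal E}$ and $M_n/\sqrt{N_n}\xrightarrow{\mathcal L}\mathcal N(0,z^0v_0+z^1v_1)$. Since $\lambda_0,\lambda_1$ are arbitrary and $N_n^i/N_n\to z^i>0$, both claims follow, the second by the Cramér–Wold device and Slutsky's lemma. $\square$

We turn to the test. With $\gamma=(0,1,1,2,0,-1,-1,-2)^t$, the difference between the mean offspring numbers of the two types is $m=\gamma^t\mathbf p$. Obtain $\widehat{\mathbf V}_n$ from $\mathbf V$ by substituting $\widehat{\mathbf p}_n$ for $\mathbf p$ and $N_n^i/N_n$ for $z^i$. Wald's statistic is
$$
(Y_n^{GW})^2=N_{n-1}\,\frac{(\gamma^t\widehat{\mathbf p}_n)^2}{\gamma^t\widehat{\mathbf V}_n\gamma}.
$$
Here and below, we give a Wald statistic the value $+\infty$ when it is undefined, in particular when the estimated variance is not positive definite. If $p^{(0)}(1,1)=p^{(1)}(1,1)=1$, no cell is ever missing and the ratio is $0/0$. This case has to be excluded, which [SGM] leaves implicit.

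**Theorem 3.3.** *Assume (AO), and that $p^{(0)}(1,1)$ and $p^{(1)}(1,1)$ are not both $1$. If $m=0$, then $(Y_n^{GW})^2\xrightarrow{\mathcal L}\chi^2(1)$. If $m\ne0$, then $(Y_n^{GW})^2\to+\infty$ a.s. on $\overline{\mathcal E}$.*

**Proof.** A.s. on $\overline{\mathcal E}$, we have $N_{n-1}\to\infty$, $\gamma^t\widehat{\mathbf p}_n\to m$ and $\gamma^t\widehat{\mathbf V}_n\gamma\to\gamma^t\mathbf V\gamma$. This settles the case $m\neq0$.

Let $m=0$. If $\gamma^t\mathbf V\gamma$ vanished, every observed cell would have the same non-random number of observed daughters. This number would be $\pi>1$, hence $2$, which is excluded. So $\gamma^t\mathbf V\gamma>0$, and the claim follows from Theorem 3.2 and Slutsky's lemma. $\square$

## 4. Asymmetry in the trait

### 4.1. Model and assumptions

Consider (1) with $\beta=\max(|b|,|d|)<1$ and $\mathbb EX_1^4<\infty$. Write $(a_0,b_0)=(a,b)$, $(a_1,b_1)=(c,d)$ and $\mathcal F_n=\sigma(X_k,\ k\in\mathbb T_n)$. Our assumptions are those of [SGM], with eighth moments weakened to fourth moments.

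**(AN.1)** Each $\varepsilon_k$ is in $L^4$, and $\kappa=\sup_n\max_{k\in\mathbb G_{n+1}}\mathbb E[\varepsilon_k^4\mid\mathcal F_n]$ is a.s. finite. For $k\in\mathbb G_n$, given $\mathcal F_n$, the variables $\varepsilon_{2k},\varepsilon_{2k+1}$ are centred, with variance $\sigma^2$ and covariance $\rho$, for constants $\sigma^2>0$ and $\rho$.

**(AN.2)** Given $\mathcal F_n$, the pairs $(\varepsilon_{2k},\varepsilon_{2k+1})$, $k\in\mathbb G_n$, are independent.

**(AI)** The $\sigma$-fields $\mathcal O_\infty$ and $\mathcal F_\infty$ are independent.

These assumptions and (AO) hold throughout the section. By (AI), we may replace $\mathcal F_n$ in (AN.1–2) by $\mathcal H_n=\mathcal O_\infty\vee\mathcal F_n$. With $\mathbf x_k=(1,X_k)^t$, set
$$
\mathbf S_n^j=\sum_{k\in\mathbb T_n}\delta_{2k+j}\,\mathbf x_k\mathbf x_k^t,\qquad \mathbf S_n^{0,1}=\sum_{k\in\mathbb T_n}\delta_{2k}\delta_{2k+1}\,\mathbf x_k\mathbf x_k^t,
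$$
$$
\mathbf\Sigma_n=\begin{pmatrix}\mathbf S_n^0&0\\0&\mathbf S_n^1\end{pmatrix},\qquad \mathbf\Gamma_n=\begin{pmatrix}\sigma^2\mathbf S_n^0&\rho\,\mathbf S_n^{0,1}\\\rho\,\mathbf S_n^{0,1}&\sigma^2\mathbf S_n^1\end{pmatrix}.
$$
The least-squares estimator of $\theta=(a,b,c,d)^t$ is
$$
\widehat\theta_{n+1}=\mathbf\Sigma_n^{-1}\sum_{k\in\mathbb T_n}\begin{pmatrix}\delta_{2k}X_{2k}\,\mathbf x_k\\\delta_{2k+1}X_{2k+1}\,\mathbf x_k\end{pmatrix}=\theta+\mathbf\Sigma_n^{-1}\sum_{k\in\mathbb T_n}\zeta_k,\qquad \zeta_k=\begin{pmatrix}\delta_{2k}\varepsilon_{2k}\,\mathbf x_k\\\delta_{2k+1}\varepsilon_{2k+1}\,\mathbf x_k\end{pmatrix}. \tag{5}
$$
We set $\widehat\theta_0=0$, and $\widehat\theta_{n+1}=0$ if $\mathbf\Sigma_n$ is singular. To apply Lemma 3.1, we first need a law of large numbers for these matrices.

**Lemma 4.1.** *One has $\sup_k\mathbb EX_k^2<\infty$, and $Q_n=\sum_{k\in\mathbb G_n^*}(1+X_k^4)$ satisfies $\sum\pi^{-2n}Q_n<\infty$ a.s. Moreover, for $j\in\{0,1\}$ and $q\in\{0,1,2\}$, the sum over $k\in\mathbb G_n^*$ of each of the following terms is a.s. $o(\pi^n)$:*
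$$
(\delta_{2k+j}-p_{\tau(k)j})X_k^q,\qquad \big(\delta_{2k}\delta_{2k+1}-p^{(\tau(k))}(1,1)\big)X_k^q, \tag{6}
$$
$$
\delta_{2k+j}\,\varepsilon_{2k+j}\,\mathbf x_k,\qquad \delta_{2k+j}(\varepsilon_{2k+j}^2-\sigma^2),\qquad \delta_{2k}\delta_{2k+1}(\varepsilon_{2k}\varepsilon_{2k+1}-\rho). \tag{7}
$$

**Proof.** Put $w=1/(1+\kappa)\in(0,1]$. For $k\in\mathbb G_{n+1}$ we have $w\le(1+\mathbb E[\varepsilon_k^4\mid\mathcal F_n])^{-1}$, so $\mathbb E[w\varepsilon_k^4]\le1$. In both $L^2(\mathbb P)$ and $L^4(w\,d\mathbb P)$,
$$
\|X_{2k+j}\|\le|a_j|+\beta\|X_k\|+\|\varepsilon_{2k+j}\|,
$$
so $(X_k)$ is bounded in both spaces. By (AI) and (2), $\mathbb E[wQ_n]=O(\pi^n)$, and hence $\sum\pi^{-2n}Q_n<\infty$ a.s.

Let $R_n$ be a coordinate of one of the sums. Take $\mathcal K_n=\mathcal O_n\vee\mathcal F_\infty$ for (6), and $\mathcal K_n=\mathcal H_n$ for (7). Given $\mathcal K_n$, the terms are independent and centred, so $\mathbb E[R_n^2\mid\mathcal K_n]\le(1+\sigma^2+\kappa)Q_n$. Thus $s_n=\sum_{\ell\le n}\pi^{-2\ell}\mathbb E[R_\ell^2\mid\mathcal K_\ell]$ is a.s. bounded. As $s_n$ is $\mathcal K_n$-measurable,
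$$
\mathbb E\sum_n\pi^{-2n}R_n^2\,\mathbb 1_{\{s_n\le C\}}\le C\qquad\text{for every }C>0 .
$$
Therefore $\sum\pi^{-2n}R_n^2<\infty$ a.s. $\square$

The next proof uses linear recursions for the empirical moments, an idea taken from Bercu et al. (2009) and de Saporta et al. (2011).

**Proposition 4.2.** *There are deterministic positive definite matrices $\mathbf J^0,\mathbf J^1$ such that, a.s. on $\overline{\mathcal E}$,*
$$
\frac{\mathbf S_n^j}{N_n}\to\mathbf L^j=\sum_ip_{ij}\mathbf J^i,\qquad \frac{\mathbf S_n^{0,1}}{N_n}\to\mathbf L^{0,1}=\sum_ip^{(i)}(1,1)\mathbf J^i .
$$
*The three limits are positive definite.*

**Proof.** Let $\mu_n^{(q)}$ be the row vector with entries $\pi^{-n}\sum_{k\in\mathbb G_n^*,\,\tau(k)=i}X_k^q$, $i=0,1$. Put $\bar{\mathbf P}=\mathbf P/\pi$, $\mathbf A=\operatorname{diag}(a,c)$ and $\mathbf B=\operatorname{diag}(b,d)$. Expanding (1) and its square, and using (6) and (7), we get a.s.
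$$
\begin{aligned}
\mu_{n+1}^{(1)}&=\mu_n^{(1)}\bar{\mathbf P}\mathbf B+\mu_n^{(0)}\bar{\mathbf P}\mathbf A+o(1),\\
\mu_{n+1}^{(2)}&=\mu_n^{(2)}\bar{\mathbf P}\mathbf B^2+2\mu_n^{(1)}\bar{\mathbf P}\mathbf A\mathbf B+\mu_n^{(0)}\bar{\mathbf P}(\mathbf A^2+\sigma^2\mathbf I)+o(1).
\end{aligned}
$$
Since $\bar{\mathbf P}\mathbf y=\mathbf y$, the map $\mu\mapsto\mu\bar{\mathbf P}\mathbf B^q$ has norm at most $\beta^q$ for the norm $\sum_i|\mu_i|y_i$. It is thus a contraction for $q=1,2$. From $\mu_n^{(0)}\to W\mathbf z$ we deduce that $\mu_n^{(1)}$, and then $\mu_n^{(2)}$, converge to $W$ times deterministic vectors. In other words,
$$
\pi^{-n}\sum_{k\in\mathbb G_n^*,\ \tau(k)=i}\mathbf x_k\mathbf x_k^t\to W\mathbf J^i
$$
with $\mathbf J^i$ deterministic. Applying (6) and summing over generations gives the stated limits.

For $\lambda=(s,u)^t$, we have
$$
(\lambda^t\mathbf x_{2k+j})^2\ge u^2\varepsilon_{2k+j}^2+2u\,\varepsilon_{2k+j}(s+ua_j+ub_jX_k).
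$$
Multiply by $\delta_{2k+j}$, sum over $\mathbb G_n^*$ and use (7). This gives $\lambda^t\mathbf J^j\lambda\ge u^2\sigma^2z^j$. If $u=0$, then $\lambda^t\mathbf J^j\lambda=s^2z^j$. So the $\mathbf J^j$ are positive definite, and so are the $\mathbf L^j$. The same holds for $\mathbf L^{0,1}$, because $\pi>1$ forces $p^{(i)}(1,1)>0$ for some $i$. $\square$

Denote by $\mathbf\Sigma$ and $\mathbf\Gamma$ the resulting limits of $\mathbf\Sigma_n/N_n$ and $\mathbf\Gamma_n/N_n$, and put $\mathbf\Lambda=\mathbf\Sigma^{-1}\mathbf\Gamma\mathbf\Sigma^{-1}$. We can now prove Theorem 4.1 of [SGM].

**Theorem 4.3.** *One has $\widehat\theta_n\to\theta$ a.s. on $\overline{\mathcal E}$, and $\sqrt{|\mathbb T_{n-1}^*|}\,(\widehat\theta_n-\theta)\xrightarrow{\mathcal L}\mathcal N(0,\mathbf\Lambda)$.*

**Proof.** Fix $\lambda\in\mathbb R^4$ and let $D_n=\sum_{k\in\mathbb G_n}\lambda^t\zeta_k$. Given $\mathcal H_n$, the terms are independent and centred, with total variance $\lambda^t(\mathbf\Gamma_n-\mathbf\Gamma_{n-1})\lambda$, where $\mathbf\Gamma_{-1}=0$. By (AI), (2) and Lemma 4.1, this variance has expectation $O(\pi^n)$.

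A.s. on $\overline{\mathcal E}$, the variance divided by $N_n$ tends to $(1-r^2)\lambda^t\mathbf\Gamma\lambda$, and the conditional fourth moments of the terms add up to $O(\kappa Q_n)=o(N_n^2)$. Lyapunov's theorem for independent variables, applied to the conditional laws, gives (4) with $v=\lambda^t\mathbf\Gamma\lambda$. (If $v=0$, Chebyshev's inequality gives it directly.) Both claims now follow from Lemma 3.1, (5) and Proposition 4.2, as in Theorem 3.2. $\square$

### 4.2. Asymmetry tests

As in [SGM], define the residuals for $k\in\mathbb G_\ell$ by
$$
\widehat\varepsilon_{2k+j}=\delta_{2k+j}\big(X_{2k+j}-\widehat a_{j,\ell}-\widehat b_{j,\ell}X_k\big),
$$
where $\widehat a_{j,\ell},\widehat b_{j,\ell}$ are the entries of $\widehat\theta_\ell$. Set
$$
\widehat\sigma_n^2=\frac1{N_n}\sum_{k\in\mathbb T_{n-1}}(\widehat\varepsilon_{2k}^{\,2}+\widehat\varepsilon_{2k+1}^{\,2}),\qquad \widehat\rho_n=\frac{\sum_{k\in\mathbb T_{n-1}}\widehat\varepsilon_{2k}\widehat\varepsilon_{2k+1}}{\sum_{k\in\mathbb T_{n-1}}\delta_{2k}\delta_{2k+1}}.
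$$
Let $\widehat{\mathbf\Lambda}_n$ be the matrix $N_{n-1}\mathbf\Sigma_{n-1}^{-1}\mathbf\Gamma_{n-1}\mathbf\Sigma_{n-1}^{-1}$ with $(\widehat\sigma_n^2,\widehat\rho_n)$ in place of $(\sigma^2,\rho)$.

The two null hypotheses read $g(\theta)=0$, where $g$ compares either the coefficients or the fixed points:
$$
g^c(\theta)=(a-c,\ b-d)^t,\qquad g^f(\theta)=\frac a{1-b}-\frac c{1-d}.
$$
Let $\nu\in\{2,1\}$ be the dimension of $g(\theta)$, and $\nabla g$ the $4\times\nu$ gradient of $g$ at $\theta$. Wald's statistic is
$$
\|\mathbf Y_n\|^2=N_{n-1}\,g(\widehat\theta_n)^t\,\widehat{\mathbf\Delta}_n^{-1}\,g(\widehat\theta_n),\qquad \widehat{\mathbf\Delta}_n=\nabla g^t\,\widehat{\mathbf\Lambda}_n\nabla g .
$$
The proof below is unchanged if the gradient in $\widehat{\mathbf\Delta}_n$ is evaluated at $\widehat\theta_n$.

Again one degenerate case, left implicit in [SGM], has to be excluded:

**(D)** $(a,b)=(c,d)$, $\rho=\sigma^2$, and $p^{(i)}(1,0)=p^{(i)}(0,1)=0$ for $i=0,1$.

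Under (D), sisters have the same trait and are observed together. Then $g(\widehat\theta_n)$ vanishes whenever it is defined, and no $\chi^2$ limit is possible. In every other case we recover Theorems 4.2 and 4.3 of [SGM].

**Theorem 4.4.** *Let $g$ be $g^c$ or $g^f$, and suppose that (D) fails. If $g(\theta)=0$, then $\|\mathbf Y_n\|^2\xrightarrow{\mathcal L}\chi^2(\nu)$. If $g(\theta)\ne0$, then $\|\mathbf Y_n\|^2\to+\infty$ a.s. on $\overline{\mathcal E}$.*

**Proof.** We first check that $(\widehat\sigma_n^2,\widehat\rho_n)\to(\sigma^2,\rho)$ a.s. on $\overline{\mathcal E}$. Both denominators are of exact order $\pi^n$, by (3) and Proposition 4.2. With $\delta_k\varepsilon_k$ in place of $\widehat\varepsilon_k$, the convergence follows from (7). Moreover,
$$
\sum_{k\in\mathbb G_{\ell+1}}(\widehat\varepsilon_k-\delta_k\varepsilon_k)^2\le\|\widehat\theta_\ell-\theta\|^2\sum_{k\in\mathbb G_\ell^*}(1+X_k^2)=o(\pi^\ell).
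$$
By the Cauchy–Schwarz inequality, the replacement therefore changes the numerators by $o(\pi^n)$. Hence $\widehat{\mathbf\Delta}_n\to\mathbf\Delta=\nabla g^t\mathbf\Lambda\nabla g$ a.s. on $\overline{\mathcal E}$.

If $g(\theta)\ne0$, then $\|\mathbf Y_n\|^2\ge N_{n-1}\|g(\widehat\theta_n)\|^2/\|\widehat{\mathbf\Delta}_n\|\to\infty$. If $g(\theta)=0$, Theorem 4.3 and the delta method give $\sqrt{N_{n-1}}\,g(\widehat\theta_n)\xrightarrow{\mathcal L}\mathcal N(0,\mathbf\Delta)$. By Slutsky's lemma, it remains to show that $\mathbf\Delta$ is invertible in this case.

Suppose $\mathbf\Delta s=0$ with $s\ne0$. The vector $\lambda=\mathbf\Sigma^{-1}\nabla g\,s$ is nonzero. Split it into halves $\lambda_0,\lambda_1\in\mathbb R^2$, and write $|x|^2=x^t\mathbf L^{0,1}x$. Then
$$
0=\lambda^t\mathbf\Gamma\lambda=\sigma^2\sum_j\lambda_j^t(\mathbf L^j-\mathbf L^{0,1})\lambda_j+\frac{\sigma^2+\rho}2|\lambda_0+\lambda_1|^2+\frac{\sigma^2-\rho}2|\lambda_0-\lambda_1|^2 .
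$$
All terms are nonnegative, because $|\rho|\le\sigma^2$ and
$$
\mathbf L^0-\mathbf L^{0,1}=\sum_ip^{(i)}(1,0)\mathbf J^i,\qquad \mathbf L^1-\mathbf L^{0,1}=\sum_ip^{(i)}(0,1)\mathbf J^i .
$$
The last two terms force either $\lambda_1=\lambda_0$, or $\lambda_1=-\lambda_0$ and $\rho=\sigma^2$. In particular both halves are nonzero, so the first term forces $p^{(i)}(1,0)=p^{(i)}(0,1)=0$ for $i=0,1$. Thus $\mathbf L^0=\mathbf L^1$, and the halves of $\nabla g\,s=\mathbf\Sigma\lambda$ are likewise equal, or opposite with $\rho=\sigma^2$.

For $g^c$, these halves are $s$ and $-s$. They are not equal, so $\rho=\sigma^2$, and the null hypothesis completes (D). For $g^f$, they are
$$
s\Big(\frac1{1-b},\frac a{(1-b)^2}\Big)^t\qquad\text{and}\qquad -s\Big(\frac1{1-d},\frac c{(1-d)^2}\Big)^t .
$$
Their first entries have opposite signs, so they are not equal. They are therefore opposite, which gives $\rho=\sigma^2$ and $(a,b)=(c,d)$. In both cases (D) holds, a contradiction. $\square$

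## References

Asmussen, S., Keiding, N., 1978. Martingale central limit theorems and asymptotic estimation theory for multitype branching processes. Adv. Appl. Probab. 10, 109–129.

Barczy, M., Pap, G., 2020. A multidimensional stable limit theorem. arXiv:2012.04541.

Bercu, B., de Saporta, B., Gégout-Petit, A., 2009. Asymptotic analysis for bifurcating autoregressive processes via a martingale approach. Electron. J. Probab. 14, 2492–2526.

Cowan, R., Staudte, R.G., 1986. The bifurcating autoregression model in cell lineage studies. Biometrics 42, 769–783.

Delmas, J.-F., Marsalle, L., 2010. Detection of cellular aging in a Galton–Watson process. Stochastic Process. Appl. 120, 2495–2519.

Dion, J.-P., 1974. Estimation of the mean and the initial probabilities of a branching process. J. Appl. Probab. 11, 687–694.

Duflo, M., 1997. Random Iterative Models. Springer, Berlin.

Guyon, J., 2007. Limit theorems for bifurcating Markov chains. Application to the detection of cellular aging. Ann. Appl. Probab. 17, 1538–1569.

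Harris, T.E., 1963. The Theory of Branching Processes. Springer, Berlin.

Häusler, E., Luschgy, H., 2015. Stable Convergence and Stable Limit Theorems. Springer, Cham.

Knape, M., Neininger, R., 2014. Pólya urns via the contraction method. Combin. Probab. Comput. 23, 1148–1186.

de Saporta, B., Gégout-Petit, A., Marsalle, L., 2011. Parameters estimation for asymmetric bifurcating autoregressive processes with missing data. Electron. J. Stat. 5, 1313–1353.

[SGM] de Saporta, B., Gégout-Petit, A., Marsalle, L., 2012. Asymmetry tests for bifurcating auto-regressive processes with missing data. Statist. Probab. Lett. 82, 1439–1444. Statement numbers refer to arXiv:1112.3745.
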